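# Some remarks on the number of measurements in CLF-based practical stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of noisy state measurements needed to reach a target ball is determined, when the relaxed decay condition $\dot V\le-\alpha w$ of a control Lyapunov function must hold at all times outside this ball. The system is smooth, input-affine and exactly known. Its linearization is controllable with independent inputs, $V$ and $w$ are nondegenerate at the origin, and the radius $r$ of the ball is at least a fixed multiple of the measurement error $\varepsilon$. There is a critical relaxation factor $\alpha^\star>0$ below which a single measurement suffices. Above it, the minimal number over all self-triggered strategies is of order $\log\big(\log(1/\varepsilon)/\log(r/\varepsilon)\big)$, provided that the linearization is exponentially unstable and that a bracket condition holds, which is automatic for one input. The exact asymptotic constant is found for all but countably many of these $\alpha$.

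**Keywords:** self-triggered control, control Lyapunov function, bounded measurement errors, fundamental limitations

## I. Introduction

Measurements are neither free nor exact. Schmidt, Osinenko and Streif [1] treat both aspects by means of a control Lyapunov function (CLF) $V$ with decay rate $w$. They relax the rate to $\alpha w$ with $\alpha\in(0,1)$ and let the input vary between measurements. They then compute how accurate the sensor should be, and when it should be read again, so that the decay holds for every state compatible with the reading. These conditions are sufficient. They do not say how many measurements are really needed to reach the target ball.

The difficulty comes from combining noise with the decay condition. Without noise, one measurement suffices, since the feedback can be run on a model. Without the decay condition, one accurate measurement also suffices if the linearization is controllable. With both, two states that give the same reading drift apart under the common input, although each has to approach the origin monotonically.

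The literature considers related questions. Self-triggered rules that preserve a Lyapunov decay are given in [2], [3], and set-valued estimates for noisy linear systems are used in [4], [5]. Running a model between samples is standard in networked control [6]. For linear plants with exact samples and held inputs, the next interval is maximized in [7]. The average interval is nearly maximized in [8], among rules that respect given deadlines. Converse results usually bound an information rate by the sum of the unstable eigenvalues [9], [10], and monotone decay under linear feedback is studied in [11]. None of these works determines the minimal number of noisy measurements under a decay condition.

This note makes two contributions. Both concern smooth, exactly known systems with a controllable linearization, independent inputs and nondegenerate $V$ and $w$.

First, the decay condition is shown to impose a speed limit $\mu(\alpha)$ on the linearization. The limit is infinite below a critical factor $\alpha^\star>0$ and finite above it. If $w$ is a multiple of $V$, then $\alpha^\star=1$. If there are fewer inputs than states, other choices of $w$ make $\alpha^\star$ arbitrarily small.

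Second, the minimal number $N$ of measurements is computed for target radii $r\ge C_0\varepsilon$, where $C_0$ is a constant. It equals one for $\alpha<\alpha^\star$. Suppose instead that $\alpha>\alpha^\star$, that the largest real part $\lambda$ of the eigenvalues of the linearization is positive, and that the bracket condition of Assumption 3 holds. Then, for all but countably many $\alpha$,
$$
N=\frac{1+o(1)}{\log\big(1+\mu(\alpha)/\lambda\big)}\,\log\frac{\log(1/\varepsilon)}{\log(r/\varepsilon)}
$$
as the last factor tends to infinity. The lower bound covers strategies with arbitrary memory and arbitrary inputs between measurements.

Two classical ideas enter the proofs: fast switching between input values [12], and closing trajectories to periodic ones in projective space [13]. The geometric measurement schedule resembles schedules known from midcourse guidance [14] and batched bandit problems [15].

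Section II states the problem. Section III studies the speed limit, and Section IV derives the number of measurements. Examples follow in Section V, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathcal B_r:=\{x:|x|\le r\}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\varepsilon$ or $r$. Differential inequalities hold almost everywhere.

## II. Problem description

Consider the system
$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb X,\quad u\in\mathbb U. \tag{1}
$$
Here $\mathbb X\subset\mathbb R^n$ is an open neighborhood of the origin, and $\mathbb U\subset\mathbb R^m$ is a compact box with $0$ in its interior. The columns of $g$ are $g_i$. As in [1], let
$$
\varphi(u,x;w):=\langle\nabla V(x),f(x)+g(x)u\rangle+w(x).
$$

**Assumption 1.** The functions $f,g,V,w$ and a feedback $\kappa$ are smooth on $\mathbb X$, with $f(0)=0$ and $\kappa(0)=0$. Both $V$ and $w$ vanish at the origin, have positive definite Hessians there, and are positive elsewhere. The sublevel sets of $V$ are compact. Two of them, $\mathbb V=\{V\le\hat V\}$ and $\mathbb V'=\{V\le\hat V'\}$ with $0<\hat V<\hat V'$, are given, and $\kappa(x)\in\mathbb U$ and $\varphi(\kappa(x),x;w)\le0$ hold on $\mathbb V'$.

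**Assumption 2.** With $A:=Df(0)$ and $B:=g(0)$, the pair $(A,B)$ is controllable and $B$ has rank $m$.

The next assumption is used only for lower bounds. It holds if $m=1$, if $g$ is constant, or if the input distribution is involutive.

**Assumption 3.** The Lie brackets satisfy $[g_i,g_j](0)\in\operatorname{im}B$ for all $i,j$.

Let $\lambda$ be the largest real part of an eigenvalue of $A$. Fix $\alpha\in(0,1)$, and fix $r_0\in(0,1)$ with $\mathcal B_{r_0}\subset\operatorname{int}\mathbb V$.

A measurement at time $t_k$ returns some $\hat x_k$ with $|\hat x_k-x(t_k)|\le\varepsilon$, and $t_0=0$. A *strategy* uses $\hat x_0,\dots,\hat x_k$ to choose $t_{k+1}\in(t_k,\infty]$ and a measurable input on $[t_k,t_{k+1})$. It is *valid* if, for all $x(0)\in\mathbb V$ and all errors, the times $t_k$ do not accumulate and
$$
\varphi(u(t),x(t);\alpha w)\le0\quad\text{whenever }|x(t)|>r. \tag{2}
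$$
The state then enters the target ball $\mathcal B_r$ at a finite time $T$. Afterwards it stays in the smallest sublevel set of $V$ that contains $\mathcal B_r$.

The cost of a strategy is the worst-case number of indices $k$ with $t_k<T$. The least cost of a valid strategy is denoted by $N=N_\alpha(\varepsilon,r)\ge1$. Throughout,
$$
C_0\varepsilon\le r\le r_0,\qquad \Lambda:=\log\frac{\log(1/\varepsilon)}{\log(r/\varepsilon)}, \tag{3}
$$
where $C_0\ge e$ is a sufficiently large constant depending on the data and on $\alpha$.

Linear changes of state and input give $x=(z,s)\in\mathbb R^{n-m}\times\mathbb R^m$ and
$$
V=\tfrac12|x|^2+O(|x|^3),\quad w=x^\top Wx+O(|x|^3),\quad A=\begin{pmatrix}F&G\\ *&*\end{pmatrix},\quad B=\begin{pmatrix}0\\I\end{pmatrix}, \tag{4}
$$
with $W\succ0$. They turn $\mathbb U$ into another compact neighborhood of $0$ and change norms by bounded factors. Now $N$ is monotone in the error set and in the target set, and bounded factors change $\Lambda$ by a bounded amount. Therefore, (4) is assumed from now on.

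A *plan* with margin $c>0$ is a solution $\hat x$ of (1) in $\mathbb V'$ whose input satisfies
$$
\varphi(u,\hat x;\alpha w)\le-c|\hat x|\,(|\hat x|+|u|).
$$
Since $\nabla_x\varphi=O(|x|+|u|)$, there is $c'>0$, depending only on the margin and the data, such that along a plan
$$
|x-\hat x|\le c'|\hat x|\ \Longrightarrow\ \varphi(u,x;\alpha w)\le0. \tag{5}
$$

The feedback $u=\kappa(\hat x)$ generates plans with a uniform margin. The *basic scheme* measures once per time unit and applies this plan, started at the latest reading. Gronwall's inequality gives $|x-\hat x|\le C\varepsilon$, so by (5) the basic scheme is valid for large $C_0$. Since $\dot V\le-cV$ outside $\mathcal B_r$, it gets from radius $R\ge r$ to radius $r$ with at most $C(1+\log(R/r))$ measurements.

## III. Computation of the fastest admissible decay

Assumptions 1 and 2 hold in this section and the next.

### A. Admissible motions

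A *motion* is a locally Lipschitz curve $\xi=(z,s)$ with $\dot z=Fz+Gs$. Equivalently, it solves $\dot\xi=A\xi+Bv$ with a locally bounded input $v$. For $\beta\in(0,1]$, it is *$\beta$-admissible* if $\xi^\top\dot\xi\le-\beta\xi^\top W\xi$, that is,
$$
s^\top\dot s\le Q_\beta(\xi):=-z^\top(Fz+Gs)-\beta\xi^\top W\xi .
$$
Admissible motions have nonincreasing norm, and they can be rescaled and concatenated.

The *rate* of a motion on $[0,\infty)$ is $\liminf_{t\to\infty}t^{-1}\log(1/|\xi(t)|)$. It is infinite if the motion reaches $0$. Define
$$
\mu(\beta):=\inf_{p\ne0}\ \sup\{\text{rate of }\xi:\ \xi\text{ is }\beta\text{-admissible},\ \xi(0)=p\},
$$
$$
\alpha^\star:=\sup\{\beta\in(0,1):\mu(\beta)=\infty\}.
$$
The function $\mu$ is nonincreasing. Its left and right limits at $\alpha$ are written $\mu(\alpha^-)$ and $\mu(\alpha^+)$. Four elementary facts will be used.

**(F1)** Let $K:=D\kappa(0)$. By Taylor expansion of Assumption 1, the feedback $v=K\xi$ generates $1$-admissible motions. Hence $\mu\ge\lambda_{\min}(W)>0$ and $Q_1(z,0)\ge0$. In particular, $(e^{Ft}z,0)$ is $1$-admissible.

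**(F2)** Every state can be steered to $\{s=0\}$ by a $1$-admissible motion. To see this, use $v=K\xi-Ms/|s|$ with large $M$.

**(F3)** By controllability, any $p,q$ are joined on $[0,\tau]$ by a motion $\Delta$ whose input is linear in $(p,q)$, with $|\Delta|+|\dot\Delta|\le C_\tau(|p|+|q|)$.

**(F4)** Let $\xi$ be $\gamma$-admissible and nonvanishing on $[0,\tau]$, and let $\beta<\gamma$. Adding a small motion from (F3) shows that every point near $\xi(0)$ is joined to every point near $\xi(\tau)$ by a $\beta$-admissible motion on $[0,\tau]$.

Two estimates complete the list. Since $s^\top\dot s\le C|\xi|^2$ and $|\dot z|\le C|\xi|$, there is $C_1\ge1$ such that every nonvanishing admissible motion satisfies
$$
\frac{d}{dt}\frac{|s|^2}{|\xi|^2}=\frac{2|z|^2s^\top\dot s-2|s|^2z^\top\dot z}{|\xi|^4}\le C_1. \tag{6}
$$
Moreover, on any interval where $|z|\ge\eta|s|$ for some $\eta>0$, the bound $|\dot z|\le C|\xi|$ alone gives
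$$
|\xi(t)|\ge C_\eta^{-1}e^{-C_\eta(t-t')}|\xi(t')|,\qquad t'\le t. \tag{7}
$$

The motion with constant input $v\neq0$ and $\xi(0)=0$ satisfies $\xi(t)=tBv+O(t^2|v|)$. Hence there is $\bar\tau>0$, independent of $v$, with
$$
\xi^\top\dot\xi+\xi^\top W\xi\le-\tfrac12|t||v|^2\quad\text{on }[-\bar\tau,0]. \tag{8}
$$
The restriction of this motion to $[-\tau,0]$, with $0<\tau\le\bar\tau$, is called a *terminal arc*. A state is *$\beta$-terminating* if a $\beta$-admissible motion of positive duration joins it to the initial point of a terminal arc.

### B. Variation of the end point

Admissible motions may use arbitrarily large inputs, so the neighborhoods in (F4) are not uniform. The next lemma provides uniform ones. For a given $\beta$, write $p\xrightarrow{\,t\,}q$ if, for every $\iota>0$, a $\beta$-admissible motion of duration at most $t+\iota$ joins $p$ to $q$.

**Lemma 1.** Let $0<\beta<\gamma<1$ and $\tau>0$. There is $\theta\in(0,\frac12)$ with the following properties. Let $\xi$ be $\gamma$-admissible on $[0,T]$ with $\xi(T)\ne0$, and consider the statement
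$$
\xi(0)\xrightarrow{\,t\,}q\quad\text{for all }q\text{ with }|q-\xi(t)|<\theta|\xi(t)|. \tag{9}
$$

(a) If $T\ge\tau$ and $|z(T)|\le|s(T)|$, then (9) holds for $t=T$.

(b) If $T=2$, then (9) holds for some $t\in[1,2]$.

(c) If $T\ge\tau$ and $|z(T)|\le\frac\theta2|s(T)|$, then $\xi(0)$ is $\beta$-terminating.

*Proof.* The first two parts prove (a) and (b), according to the size of $s$. The third part proves (c).

**Part 1:** Small $s$.

Let $T=2$ and $|s|\le\eta_0|\xi|$ on $[1,2]$, where $\eta_0\le\frac12$. Normalize $|\xi(1)|=1$. On $[1,2]$, the $1$-admissible motion $\xi^0(t):=(e^{F(t-1)}z(1),0)$ satisfies
$$
|\xi-\xi^0|\le C\eta_0,\qquad|\xi^0|\ge c,\qquad|\dot\xi^0|\le C,
$$
with constants independent of $\eta_0$. If $|q-\xi(2)|<\eta_0|\xi(2)|$, then (F3) gives $\Delta$ with $|\Delta|+|\dot\Delta|\le C\eta_0$ such that $\xi^0+\Delta$ joins $\xi(1)$ to $q$. Since $\beta<1$, this motion is $\beta$-admissible for small $\eta_0$. Fix such an $\eta_0$.

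**Part 2:** Large $s$.

In all remaining situations of (a) and (b), the claim is to be shown at a time $t\ge\min\{\tau,1\}$ with $|s(t)|\ge\eta_0|\xi(t)|$. Call this time $T$. By (6), there is $\tau'>0$, independent of the motion, with $|s|\ge\frac12\eta_0|\xi|$ on $I:=[T-\tau',T]\subset[0,T]$.

Let $\theta<\eta_0$ and $q=(q_z,q_s)$ with $|q-\xi(T)|<\theta|\xi(T)|$, so that $q_s\ne0$. Let $\Delta=(\zeta,h)$ be the motion from (F3) that joins $0$ to $q-\xi(T)$ on $I$. Since $|\xi|$ is nonincreasing,
$$
|\Delta|+|\dot\Delta|=O(\theta)|s|\quad\text{on }I .
$$
Here and below, the constants in $O(\theta)$ are independent of the motion.

*Case 2.1: $m=1$.* For small $\theta$,
$$
(s+h)(\dot s+\dot h)\le\Big(1+\frac hs\Big)Q_\gamma(\xi)+(s+h)\dot h=Q_\gamma(\xi)+O(\theta)|\xi|^2\le Q_\beta(\xi+\Delta).
$$
Thus $\xi+\Delta$ is $\beta$-admissible and ends at $q$.

*Case 2.2: $m\ge2$.* Now $h^\top\dot s$ need not be small, so $s+h$ is realized as an average. Put $R:=|s|+|h|$. Let $\pi_t$ be the probability measure on the unit sphere of $\mathbb R^m$ with mass $|s|/R$ at $s/|s|$ and mass $|h|/R$ at $h/|h|$. It is weakly continuous in $t$, and $R\int\omega\,d\pi_t(\omega)=s+h$. Furthermore,
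$$
\bar Q:=\int Q_\beta(z+\zeta,R\omega)\,d\pi_t(\omega)=Q_\beta(\xi)+O(\theta)|\xi|^2,
$$
$$
R\dot R\le\frac R{|s|}Q_\gamma(\xi)+R|\dot h|=Q_\gamma(\xi)+O(\theta)|\xi|^2 .
$$
Hence, for small $\theta$, $R\dot R\le\bar Q-c_1$ on $I$, where $c_1>0$ may depend on the motion.

Divide $I$ into $j$ equal pieces. On each piece, let $\omega_j$ dwell at the atoms that $\pi_t$ has at its left end, for times proportional to their masses. Use a fraction $1/j$ of the piece to move between them, which is possible because the sphere is connected. This gives Lipschitz curves $\omega_j$, which can be chosen to start at $s/|s|$ and to end at $q_s/|q_s|$. For every continuous $\psi(t,\omega)$, the primitives of $\psi(t,\omega_j(t))-\int\psi(t,\cdot)\,d\pi_t$ tend to zero uniformly. Define $R_j>0$ by
$$
R_j(t)^2:=R(t)^2+2\int_{T-\tau'}^t\big(Q_\beta(z+\zeta,R\omega_j)-\bar Q\big)\,dt' .
$$
Let $(z_j,s_j)$ be the motion with $s_j=R_j\omega_j$ that starts at $\xi(T-\tau')$. Then $R_j\to R$ and $z_j\to z+\zeta$ uniformly. For large $j$,
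$$
s_j^\top\dot s_j=R_j\dot R_j\le Q_\beta(z+\zeta,R\omega_j)-c_1\le Q_\beta(z_j,s_j).
$$
The end points tend to $(q_z,kq_s)$ with $k=R(T)/|q_s|\ge1$. Append $\dot s=-Ms$ for the time $M^{-1}\log k$. For large $M$ this is admissible and moves $z$ by $O(1/M)$.

Thus every $q$ in the open ball of (9) can be approximated by points that are reachable in a time arbitrarily close to $T$. For small $\iota>0$, the point $e^{-\iota(A+BK)}q$ also lies in this ball. Approximate it, and then reach $q$ exactly by (F1) and (F4).

**Part 3:** Terminal arcs.

Under the hypothesis of (c), the open ball around $\xi(T)$ provided by (a) contains $(0,s(T))$. The terminal arc of length $\iota$ with input $-s(T)/\iota$ starts at a point that tends to $(0,s(T))$ as $\iota\to0$. ∎

**Lemma 2.** If $0<\beta<\gamma<1$ and $\mu(\gamma)=\infty$, then every $p\ne0$ is $\beta$-terminating.

*Proof.* If some $\gamma$-admissible motion from $p$ first reaches $0$ at a time $T_0$, take this motion and put $\tau=T_0/2$. Otherwise put $\tau=1$. Let $\theta$ be given by Lemma 1, and let $\eta=\theta/2$. In the second case, take a $\gamma$-admissible motion from $p$ with rate larger than $C_\eta$. In both cases, (7) forces $|z(T)|<\eta|s(T)|$ at some time $T\ge\tau$. Apply Lemma 1(c). ∎

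### C. Bounds on the critical relaxation factor

Let $\sigma_0:=\min_{|z|=1}(-z^\top Fz)$, with $\sigma_0=\infty$ if $m=n$. By (F1), $\sigma_0\ge\lambda_{\min}(W)$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) It holds that $\alpha^\star\ge\min\{1,\sigma_0/\lambda_{\max}(W)\}>0$. In particular, $\alpha^\star=1$ if $m=n$ or if $w$ is a constant multiple of $V$.

(b) If $m<n$ and $\xi^\top W\xi\ge M|s|^2$ for some $M>0$ and all $\xi$, then $\alpha^\star\le2(\|F\|+\|G\|)/M$.

*Proof.* If $m=n$, every curve $e^{-\nu t}p$ is a motion, and (a) is clear. Let $m<n$, and take $0<\beta<\gamma<1$ with $\sigma:=\gamma\lambda_{\max}(W)<\sigma_0$. Every motion with $\xi^\top\dot\xi\le-\sigma|\xi|^2$ is $\gamma$-admissible. The first two parts show that $\mu(\beta)=\infty$, and the third proves (b).

**Part 1:** A connected family of exponential motions.

Fix a unit vector $\omega\in\mathbb R^m$, and put $b:=G\omega$ and $F_\nu:=F+\nu I$. Multiply the rational vector $(-F_\nu^{-1}b,\omega)$ by its least common denominator. The result is a polynomial vector $\Pi(\nu)$ without real zeros. The matrix $F_\sigma$ is invertible, so the sign can be chosen such that
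$$
\Pi(\sigma)/|\Pi(\sigma)|=(z_*,R_*\omega),\qquad R_*>0,\qquad F_\sigma z_*+bR_*=0 .
$$
For each $\nu\ge\sigma$, the curve $e^{-\nu t}\Pi(\nu)$ is a $\gamma$-admissible motion of rate $\nu$. By (F4), all rays close to the ray through $\Pi(\nu)$ are reachable from each other by $\beta$-admissible motions. Since $[\sigma,\infty)$ is connected, arbitrarily large rates are attainable from every direction close to that of $\Pi(\sigma)$.

**Part 2:** Reaching this family.

By (F2), any state can be steered to some $(z,0)$. If $z=0$, nothing remains to be shown. Otherwise (F1) and (F4) lead on to a state $(z,R\omega)$ with $R>0$, which may be normalized to length one. From there, solve
$$
\dot z=F_\sigma z+bR,\qquad R\dot R=-z^\top(F_\sigma z+bR).
$$
The solution stays on the unit sphere. Moreover, $R$ stays away from $0$, because $R\dot R\ge(\sigma_0-\sigma)|z|^2-|b|R$. The curve $e^{-\sigma t}(z,R\omega)$ is a motion with $\xi^\top\dot\xi=-\sigma|\xi|^2$.

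With $y:=z-(R/R_*)z_*$ one has $F_\sigma z+bR=F_\sigma y$. Hence
$$
\frac d{dt}\big(z^\top z_*+RR_*\big)=-\frac{R_*}R\,y^\top F_\sigma y\ge R_*(\sigma_0-\sigma)|y|^2 .
$$
The differentiated quantity is bounded, so $y\to0$ along a sequence of times. Along this sequence, $(z,R)\to(z_*,R_*)$, and Part 1 applies.

**Part 3:** An invariant cone.

Let $\beta M>2(\|F\|+\|G\|)$. Near the set $|s|=|z|\neq0$, every $\beta$-admissible motion satisfies
$$
\tfrac12\tfrac d{dt}\big(|s|^2-|z|^2\big)\le-2z^\top(Fz+Gs)-\beta M|s|^2<0 .
$$
A motion that starts with $s=0$ and $z\ne0$ therefore keeps $|s|\le|z|$. By (7), $\mu(\beta)<\infty$. ∎

**Remark 1.** Replacing $w$ by $w+M|g^\top\nabla V|^2$ and $\kappa$ by $\kappa-Mg^\top\nabla V$ preserves Assumption 1 on smaller sets $\mathbb V,\mathbb V'$. By (b), this makes $\alpha^\star$ arbitrarily small whenever $m<n$.

## IV. Computation of the number of measurements

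Three lemmas carry the linear analysis over to (1). They provide fast plans, a slow initial state, and the growth of the measurement error.

### A. Fast plans

**Lemma 3.**

(a) Let $0<\nu<\mu(\alpha^+)$. There are $\rho,c,C>0$ such that every $\hat x_0\in\mathcal B_\rho\setminus\{0\}$ starts a plan on $[0,\infty)$ with margin $c$ and $|\hat x(t)|\le Ce^{-\nu t}|\hat x_0|$.

(b) Let $\alpha<\alpha^\star$. There are $c,T^\star>0$ such that every $\hat x_0\in\mathbb V'$ starts a plan with margin $c$ that reaches $0$ within the time $T^\star$.

*Proof.* Substitute $\hat x=\rho\xi$ and $u=\rho v$. The rescaled vector field and the function $\varphi_\rho:=\rho^{-2}\varphi(\rho v,\rho\xi;\alpha w)$ extend smoothly to $\rho=0$. There they equal $A\xi+Bv$ and $\xi^\top(A\xi+Bv)+\alpha\xi^\top W\xi$. The margin of a plan is invariant under this scaling, and a bounded $v$ gives $u\in\mathbb U$ for small $\rho$.

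**Part 1:** Proof of (a).

Choose $\beta\in(\alpha,1)$ with $\mu(\beta)>\nu$. Each unit vector $p$ starts a $\beta$-admissible motion with $0<|\xi(T_p)|<e^{-\nu T_p}$ for some $T_p>0$. Along this motion, $\varphi_0$ is bounded above by a negative constant. With the same input, these strict inequalities persist for unit vectors near $p$ and for small $\rho$.

Finitely many such neighborhoods cover the unit sphere. Concatenating the resulting pieces, each rescaled to the current norm, gives the plan.

**Part 2:** Proof of (b).

Choose $\beta\in(\alpha,\alpha^\star)$. By Lemma 2, each unit vector $p$ is joined by a $\beta$-admissible motion, with input $v$, to a terminal arc $\xi_0$ on $[-\tau,0]$.

Solve the rescaled system backwards from $0$ with the constant input of this arc. The solution $\xi_\rho$ satisfies $|\xi_\rho(t)-\xi_0(t)|\le C\rho|t|$. Since $\varphi_\rho$ vanishes at $\xi=0$, (8) gives $\varphi_\rho\le-c|t|$ along $\xi_\rho$ for small $\rho$. Together with $|\xi_\rho(t)|\le C|t|$, this is a margin that is uniform in $\rho$.

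On the first piece, use the input $v+v_y$, where $v_y$ is the input from (F3) that shifts the linear end point by $y\in\mathbb R^n$. At $\rho=0$, the derivative of the end point with respect to $y$ is the identity. By the implicit function theorem, for all $p'$ near $p$ and small $\rho$, a small $y$ steers $p'$ exactly to $\xi_\rho(-\tau)$. The strict decay inequality persists on this piece.

A finite cover of the unit sphere proves (b) near the origin. From any other point of $\mathbb V'$, first apply $\kappa$ for a bounded time. ∎

### B. A slow initial state

The definition of $\mu$ concerns only asymptotic rates. A controller might still move slowly for a long time and then drop abruptly. The next lemma excludes this.

**Lemma 4.** Let Assumption 3 hold, and let $\mu(\alpha^-)<\nu<\infty$. There are $C_2>0$ and states $x_0\ne0$ arbitrarily close to the origin with the following property. Every solution of (1) from $x_0$ with $\varphi(u,x;\alpha w)\le0$ on $[0,T]$ satisfies
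$$
|x(t)|\ge C_2^{-1}e^{-\nu(t-t')}|x(t')|,\qquad 0\le t'\le t\le T. \tag{10}
$$

*Proof.* Suitable coordinates are introduced first. Then the solution is compared with linear motions. Finally, a fast piece is shown to contradict the choice of $x_0$.

**Part 1:** Coordinates.

Write the $z$-component of $g_i(x)$ as $Y_iz+Z_is+O(|x|^2)$. Assumption 3 says that $Z_ie_j=Z_je_i$, where $e_i$ are the unit vectors of $\mathbb R^m$. Therefore
$$
\tilde z:=z-\sum_is_i\big(Y_iz+\tfrac12Z_is\big)
$$
has derivative $O(|x|^2)$ along every $g_j$.

In the coordinates $(\tilde z,s)$, let $s_*(\tilde z)=O(|\tilde z|^2)$ be the local minimizer of $V$ with respect to $s$. Taylor's formula gives
$$
V=V_0(\tilde z)+\tfrac12(s-s_*)^\top S\,(s-s_*),
$$
with a smooth symmetric matrix $S$, $S(0)=I$ and $V_0=\frac12|\tilde z|^2+O(|\tilde z|^3)$. Put $\tilde s:=S^{1/2}(s-s_*)$.

The new coordinates differ from the old ones by $O(|x|^2)$, so it suffices to prove (10) in them. Drop the tildes. Since $u$ is bounded, the solutions in question satisfy, for small $x_0$,
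$$
\dot z=Fz+Gs+O(|x|^2),\qquad s^\top\dot s\le Q_\alpha(x)+O(|x|^3),\qquad |x(t)|\le2|x(t')|\ \ (t'\le t). \tag{11}
$$

**Part 2:** Comparison with motions.

Choose $\beta<\gamma<\alpha$ with $\mu(\beta)<\nu$. There is $p\neq0$ from which all $\beta$-admissible motions have rate less than $\nu$. Every state reachable from $p$ inherits this property. By (F2), one may thus assume that $p$ has $s$-component $0$. Let $x_0$ be a small positive multiple of $p$.

Apply Lemma 1 with $\tau:=1/(2C_1)$, and put $\eta:=\theta/4$. Let $T_1$ be the first time at which $|z|=\eta|s|$, or $T_1=T$ if there is none. On $[0,T_1]$, the solution $x$ obeys an estimate of the form (7).

For any subinterval of $[0,T_1]$ of length at most $3$, consider the motion $\xi$ that has the same initial point and the same $s$-component as $x$. By (11), (7) and Gronwall's inequality,
$$
|\xi(t)-x(t)|\le C|x_0||x(t)| .
$$
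For small $x_0$, this motion is therefore $\gamma$-admissible and satisfies $|\xi-x|\le\frac\theta8|x|$.

Put $\tau_0=0$. As long as $\tau_j+3\le T_1$, Lemma 1(b) yields $\tau_{j+1}\in[\tau_j+1,\tau_j+2]$ such that
$$
x(\tau_j)\xrightarrow{\ \tau_{j+1}-\tau_j\ }q\quad\text{whenever }|q-x(\tau_{j+1})|\le\tfrac\theta2|x(\tau_{j+1})|. \tag{12}
$$
Let $\tau_J$ be the last of these times.

Suppose that $|z(T_1)|=\eta|s(T_1)|$. Then the motion associated with $[\tau_J,T_1]$ ends with $|z|\le\frac\theta2|s|$. Its duration is at least $\tau$: this holds by construction if $J\ge1$, and by (6) if $J=0$. By Lemma 1(c) and (12), $x_0$ is $\beta$-terminating, which contradicts the choice of $p$. Hence $T_1=T$.

**Part 3:** Closing a fast piece.

Put $E(t):=\log|x(t)|+\nu t$. Partition the unit sphere into $n_0$ cells of diameter at most $\theta/2$.

Suppose that $i<j$ and that the directions of $x(\tau_i)$ and $x(\tau_j)$ lie in the same cell. By (12),
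$$
x(\tau_i)\xrightarrow{\ \tau_j-\tau_i\ }\frac{|x(\tau_j)|}{|x(\tau_i)|}\,x(\tau_i).
$$
If $E(\tau_j)<E(\tau_i)$, then repeating rescaled copies of such a motion gives a rate larger than $\nu$. This is impossible, because $x(\tau_i)$ is reachable from $x_0$. Thus $E(\tau_j)\ge E(\tau_i)$.

Now let $i<j$ be arbitrary. Starting from $i$, jump to the last index not exceeding $j$ that belongs to the same cell, advance by one, and repeat until $j$ is reached. The jumps do not decrease $E$. There are at most $n_0$ advances, since no cell is used twice, and by (7) each decreases $E$ by at most $C$. Hence $E(\tau_j)\ge E(\tau_i)-n_0C$.

By (7) and (11), $E$ varies by a bounded amount on intervals of length $3$. This proves (10). ∎

### C. Growth of the measurement error

**Lemma 5.** Let $x,x'$ be solutions of (1) with the same input, and let $d:=x'-x$. In each statement below, $\rho>0$ and $C_3\ge1$ can be chosen, independently of the input and the solutions, such that it holds as long as both solutions stay in $\mathcal B_\rho$.

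(a) If $\lambda_+>\lambda$, then $|d(t)|\le C_3e^{\lambda_+t}|d(0)|$.

(b) If $\lambda_-<\lambda$, there is a fixed unit vector $d_0$ such that $d(0)\in\mathbb Rd_0$ implies $|d(t)|\ge C_3^{-1}e^{\lambda_-(t-t')}|d(t')|$ for all $t'\le t$.

*Proof.* With $A_i:=Dg_i(0)$, one has $\dot d=\big(A+\sum_iu_iA_i+O(\rho)\big)d$. The $s$-component of $x$ satisfies $\dot s=u+O(\rho)$. For $y:=(I-\sum_is_iA_i)d$ the input terms therefore cancel, and
$$
\dot y=(A+O(\rho))y,\qquad y=(I+O(\rho))d .
$$
This gives (a).

For (b), increase $\lambda_-$ slightly if necessary, so that it is not the real part of an eigenvalue. Solve Lyapunov equations on the stable and the unstable subspace of $A-\lambda_-I$. This gives a symmetric $H$ and a unit vector $d_0$ with
$$
(A-\lambda_-I)^\top H+H(A-\lambda_-I)\succ0,\qquad d_0^\top Hd_0>0 .
$$
For small $c>0$, the matrix $H-cI$ has the same two properties.

For small $\rho$, both $e^{-2\lambda_-t}y^\top Hy$ and $e^{-2\lambda_-t}y^\top(H-cI)y$ are then nondecreasing, and the latter is initially nonnegative. Thus $c|y|^2\le y^\top Hy\le\|H\||y|^2$ at all times, and (b) follows. ∎

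### D. The minimal number of measurements

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$. There is $C_0$ such that the following holds in the range (3).

(i) If $\alpha<\alpha^\star$, then $N=1$.

(ii) For all $\nu\in(0,\mu(\alpha^+))$ and $\lambda_+>\max\{\lambda,0\}$, there is $C$ with
$$
N\le\frac{\Lambda}{\log(1+\nu/\lambda_+)}+C .
$$

(iii) Let $\alpha>\alpha^\star$ and $\lambda>0$, and let Assumption 3 hold. For all finite $\nu>\mu(\alpha^-)$ and all $\lambda_-\in(0,\lambda)$, there is $C$ with
$$
N\ge\frac{\Lambda}{\log(1+\nu/\lambda_-)}-C .
$$

Under the hypotheses of (iii), $N$ is thus of order $\Lambda$. If in addition $\mu$ is continuous at $\alpha$, which fails for at most countably many $\alpha$, then
$$
N=\frac{(1+o(1))\,\Lambda}{\log(1+\mu(\alpha)/\lambda)}\qquad\text{as }\Lambda\to\infty. \tag{13}
$$

*Proof.* The three statements are proved in turn. Formula (13) follows from (ii), (iii) and the monotonicity of $\mu$.

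**Part 1:** One measurement.

If $\hat x_0=0$, the state is already in $\mathcal B_r$, and the basic scheme is used. Otherwise apply the plan of Lemma 3(b). Its duration is at most $T^\star$, so $|x-\hat x|\le C\varepsilon$ throughout. For large $C_0$, $|x|>r$ therefore implies $|x-\hat x|\le c'|\hat x|$, and (5) gives (2).

At the end of the plan, $|x|\le C\varepsilon\le r$. The basic scheme takes over only then.

**Part 2:** Upper bound.

Let $\rho$ be small enough for Lemmas 3(a) and 5(a). Fix a much smaller radius $\rho'$. Since $V$ decreases along plans, and along the state outside $\mathcal B_r$, it can be chosen such that all states, readings and plans used below stay in $\mathcal B_\rho$. Take also $\rho\le1$.

If $r\ge\rho'$, the basic scheme has bounded cost. Otherwise, run it for a fixed number of steps, after which the state is in the smallest sublevel set containing $\mathcal B_{\rho'}$.

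Put $L_k:=\log(|\hat x_k|/\varepsilon)$. Let $D\ge\log(C_3/c')$ be a constant that is specified below. While $L_k>\log(r/\varepsilon)+D$, apply the plan $\hat x$ of Lemma 3(a) that starts at $\hat x_k$, and measure again after the time
$$
\delta_k:=\min\{t>0:\ c'|\hat x(t)|=C_3\,\varepsilon\,e^{\lambda_+t}\}. \tag{14}
$$
By Lemma 5(a) and (5), the decay condition holds until then. Furthermore,
$$
|\hat x_{k+1}|\le C\varepsilon e^{\lambda_+\delta_k},\qquad \varepsilon e^{\lambda_+\delta_k}\le Ce^{-\nu\delta_k}|\hat x_k| .
$$
Eliminating $\delta_k$ gives $L_{k+1}\le L_k/\chi+C$ with $\chi:=1+\nu/\lambda_+$. For large $D$, this implies
$$
L_{k+1}-D\le(L_k-D)/\chi .
$$
Initially $L_k\le\log(1/\varepsilon)$, so the loop ends after at most $\lceil\Lambda/\log\chi\rceil$ steps. Then $|x|\le(e^D+1)r$. The basic scheme is used from then on and reaches $\mathcal B_r$ with boundedly many further measurements.

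**Part 3:** Lower bound.

Let $\rho,C_3,d_0$ be given by Lemma 5(b). Fix a small $x_0$ from Lemma 4 with $|x_0|\le\rho/4$. If $r\ge|x_0|$, then $\Lambda$ is bounded and there is nothing to prove. Let $r<|x_0|$, and fix a valid strategy.

By (2) and (4), if $x_0$ is small enough, every closed-loop trajectory $x'$ that starts in $\mathcal B_{2|x_0|}$ satisfies
$$
|x'(t)|\le2\max\{|x'(t')|,r\},\qquad t'\le t. \tag{15}
$$
In particular, it stays in $\mathcal B_\rho$.

Let $x$ be the trajectory from $x_0$ for which all readings are exact. Let $t_0,\dots,t_{\ell-1}$ be its measurement times before the entry time $T$, and redefine $t_\ell:=T$. Put
$$
\delta_k:=t_{k+1}-t_k,\qquad L_k:=\log(|x(t_k)|/\varepsilon)\ge1 .
$$

Fix $k<\ell$. Apply the same input to the initial state $x_0+ad_0$, and increase $a$ from $0$ until the resulting solution $x'$ first satisfies $\max_{[0,t_k]}|x'-x|=\varepsilon$. This happens for some $a\le\varepsilon$.

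The readings $x(t_0),\dots,x(t_k)$ are possible readings of $x'$. Thus $x'$ is also a closed-loop trajectory up to $t_{k+1}$, and it obeys (15). For $d=x'-x$, Lemma 5(b) gives
$$
|d(t)|\ge C_3^{-1}\varepsilon\,e^{\lambda_-(t-t_k)},\qquad t\in[t_k,t_{k+1}]. \tag{16}
$$

Define $T_0$ by $e^{\lambda_-T_0}=3C_3$. Suppose that $\delta_k\ge T_0$, and put $t:=t_{k+1}-T_0$. Lemma 5(b), (15) and $|x(t)|>r$ yield
$$
3|d(t)|\le|d(t_{k+1})|\le|x'(t_{k+1})|+|x(t_{k+1})|\le2|d(t)|+4|x(t)| .
$$
Hence $|d(t)|\le4|x(t)|\le C|x(t_{k+1})|$, where the last step uses (10). Together with (16), this gives
$$
\lambda_-\delta_k\le L_{k+1}+C .
$$
The same bound is trivial if $\delta_k<T_0$. Using (10) once more,
$$
L_k\le L_{k+1}+\nu\delta_k+C\le\chi L_{k+1}+C,\qquad\chi:=1+\nu/\lambda_- .
$$
Iteration gives $L_0\le\chi^\ell(L_\ell+C)$. Here $L_0=\log(1/\varepsilon)-\log(1/|x_0|)$ and $L_\ell=\log(r/\varepsilon)\ge1$. Therefore $\log(1/\varepsilon)\le C\chi^\ell\log(r/\varepsilon)$, that is, $\ell\ge\Lambda/\log\chi-C$. ∎

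**Remark 2.** The lower bound is established on a run without any actual measurement error, from an initial state that does not depend on $\varepsilon$, $r$ or the strategy. The mere possibility of errors forces the measurements.

**Remark 3.** Under the hypotheses of (iii), (10) shows that the entry time from $x_0$ is at least $\nu^{-1}\log(1/r)-C$. Any valid rule with uniformly bounded inter-execution times, such as a rule of the type used in [1], therefore needs at least $c\log(1/r)-C$ measurements. For $r=C_0\varepsilon$, rule (14) needs only $O(\log\log(1/r))$.

**Remark 4.** Theorem 2 gives no matching lower bound at $\alpha=\alpha^\star$, for $\lambda=0$, or without Assumption 3. At jumps of $\mu$ above $\alpha^\star$, it gives the order of $N$ but not the constant. The constants $C_0$ and $C$ are not claimed to be uniform in $\alpha$.

## V. Case study

### A. An example with both regimes

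Consider
$$
\dot z=-z+s,\qquad\dot s=2s+u,\qquad u\in[-1,1],
$$
with $V=\frac12(z^2+s^2)$, $w=z^2+7s^2$, $\kappa=-z-9s$ and $\mathbb V=\mathcal B_{0.1}$. Assumptions 1–3 hold, and $\lambda=2$.

With $y:=-s/z$, a motion satisfies $\dot z=-(1+y)z$. For $z\neq0$, it is $\beta$-admissible exactly if
$$
y\dot y\le P_\beta(y):=(1+y)(1+y^2)-\beta(1+7y^2).
$$
Let $\beta<1$. By (F2), it suffices to consider motions that start at $y=0$. Note that $P_\beta(0)>0>P_\beta(-1)$.

If $P_\beta$ has no positive root, $y$ can be raised slowly to any value and held there. Then $\mu(\beta)=\infty$. Otherwise, let $y_1$ be the smallest positive root. Then $y$ cannot leave $[-1,y_1]$, while every value in $[0,y_1)$ can be reached and held. Then $\mu(\beta)=1+y_1$. Consequently,
$$
\alpha^\star=\min_{y>0}\frac{(1+y)(1+y^2)}{1+7y^2}\approx0.482 .
$$

For $\alpha=0.48$, one measurement suffices. For $\alpha=\frac12$, the factorization $P_{1/2}(y)=(y-1)(y^2-\frac32y-\frac12)$ gives $y_1=1$. This root is simple, so $\mu$ is continuous at $\frac12$, with $\mu(\frac12)=2=\lambda$. By (13),
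$$
N_{1/2}(\varepsilon,C_0\varepsilon)=(1+o(1))\log_2\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0 .
$$
Thus each additional measurement asymptotically doubles the number of digits of accuracy that can be reached.

### B. The three-state example of [1]

The second example in [1] has two inputs, which act on $x_1$ and $x_3$, and a controllable linearization. It uses $\alpha=\frac12$, $V=\frac12x^\top Px$ and $w=\frac12x^\top P\Sigma Px$, where
$$
P=\begin{pmatrix}1&\frac12&0\\\frac12&\frac32&\frac12\\0&\frac12&1\end{pmatrix},\qquad \Sigma=\operatorname{diag}\big(\tfrac12,\tfrac15,\tfrac14\big).
$$
The subspace $\{s=0\}=\ker B^\top P$ is spanned by $p=(-\frac12,1,-\frac12)^\top$. The second row of $A$ is $(\frac9{10},\frac7{10},\frac9{10})$, and $Pp=(0,1,0)^\top$. This gives $p^\top Pp=1$ and $p^\top PAp=-\frac15$, so $\sigma_0=\frac15$.

The eigenvalues of $W$ are those of $\frac12\Sigma P$, whose row sums are at most $\frac38$. Theorem 1 yields $\alpha^\star\ge\frac8{15}>\frac12$. A single measurement therefore brings this system into any target ball in the range (3) without violating the relaxed decay condition.

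## VI. Conclusion

The number of noisy measurements that a CLF decay condition requires was computed for smooth, exactly known systems under Assumptions 1 and 2. Below a critical relaxation factor, one measurement is enough. Above it, the number grows doubly logarithmically if $\lambda>0$ and Assumption 3 holds. Except for countably many relaxation factors, its asymptotic constant depends only on the ratio of the fastest admissible decay to the fastest growth of the error.

The cases listed in Remark 4 remain open. Further work could also address model errors and disturbances, which limit how long a plan can be followed, and the numerical computation of $\mu$ in higher dimensions.

## References

[1] P. Schmidt, P. Osinenko, and S. Streif. Some remarks on practical stabilization via CLF-based control under measurement noise. *IEEE Access*, doi:10.1109/ACCESS.2024.3521048. arXiv:2501.08688.

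[2] A. Anta and P. Tabuada. To sample or not to sample: Self-triggered control for nonlinear systems. *IEEE Transactions on Automatic Control*, 55(9):2030–2042, 2010.

[3] A. V. Proskurnikov and M. Mazo Jr. Lyapunov event-triggered stabilization with a known convergence rate. *IEEE Transactions on Automatic Control*, 65(2):507–521, 2020.

[4] F. D. Brunner, W. P. M. H. Heemels, and F. Allgöwer. Event-triggered and self-triggered control for linear systems based on reachable sets. *Automatica*, 101:15–26, 2019.

[5] G. de A. Gleizer and M. Mazo Jr. Self-triggered output-feedback control of LTI systems subject to disturbances and noise. arXiv:2007.02703, 2020.

[6] L. A. Montestruque and P. J. Antsaklis. On the model-based control of networked systems. *Automatica*, 39(10):1837–1843, 2003.

[7] M. C. F. Donkers, P. Tabuada, and W. P. M. H. Heemels. On the minimum attention and the anytime attention control problems for linear systems: A linear programming approach. arXiv:1108.2783, 2011.

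[8] G. de A. Gleizer, K. Madnani, and M. Mazo Jr. Self-triggered control for near-maximal average inter-sample time. arXiv:2105.03110, 2021.

[9] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans. Feedback control under data rate constraints: An overview. *Proceedings of the IEEE*, 95(1):108–137, 2007.

[10] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin. How much sensing information is needed to control an unstable linear system? arXiv:2606.31396, 2026.

[11] D. Hinrichsen, E. Plischke, and F. Wirth. State feedback stabilization with guaranteed transient bounds. In *Proceedings of the 15th International Symposium on Mathematical Theory of Networks and Systems*, 2002.

[12] R. V. Gamkrelidze. *Principles of Optimal Control Theory*. Plenum Press, 1978.

[13] F. Colonius and W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.

[14] J. V. Breakwell. The spacing of corrective thrusts in interplanetary navigation. *Advances in the Astronautical Sciences*, 7, 1961.

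[15] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *The Annals of Statistics*, 44(2):660–681, 2016.
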